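# TRUTHFUL APPROXIMATION SCHEMES WITHOUT A NULL OUTCOME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dughmi and Roughgarden turn every FPTAS for a binary packing problem into a truthful-in-expectation FPTAS, using a mechanism that sometimes selects nothing. We ask what remains true when selecting nothing is infeasible. Our setting is binary welfare maximization with polynomial dimension, efficiently testable feasibility, and arbitrary non-negative linear utilities. If all feasible solutions have the same size $\ell$, then a truthful-in-expectation FPTAS exists if and only if there is a (possibly randomized) *differential* FPTAS, whose error is measured against the gap between the best and worst solutions. The same equivalence holds whenever a noticeably suboptimal solution can be found efficiently, which includes the packing case. An ordinary FPTAS is not enough: unless NP = RP, some fixed-size problem has an FPTAS but no truthful-in-expectation FPTAS. For a promise version of this problem, the same assumption rules out ratio $\ell^{1-\eta}$, for any fixed $\eta>0$, although ratio $\ell$ is truthfully achievable.

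**Key words.** algorithmic mechanism design, black-box reductions, differential approximation

## 1. Introduction

A basic goal of algorithmic mechanism design is to learn which approximation guarantees survive when the input is held by self-interested players. Dughmi and Roughgarden [11] proved that, for binary packing problems of polynomial dimension, a fully polynomial-time approximation scheme (FPTAS) always survives. Their mechanism occasionally replaces its solution by a singleton or by the all-zero *null outcome*. They observe that the null outcome is essentially the only feature of packing that they use [11, section 5.2].

Many problems have no null outcome. A committee must have exactly $\ell$ members, each district must receive one project, and a route must reach its destination. This suggests the following question.

*If the mechanism is not allowed to do nothing, which problems have a truthful FPTAS?*

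The answer is a property that makes no reference to incentives. A *differential FPTAS* returns a solution of value at least $\mathrm{OPT}-\epsilon(\mathrm{OPT}-\mathrm{WORST})$, where WORST is the least value of a feasible solution.

MAIN RESULT (INFORMAL). *Consider a binary welfare-maximization problem of polynomial dimension, with efficiently testable feasibility and arbitrary non-negative linear utilities. Suppose that the feasible solutions of each instance all have the same size, or that they always include the null outcome. Then the problem has a truthful-in-expectation FPTAS if and only if it has a (possibly randomized) differential FPTAS.*

With a null outcome, WORST is zero and every FPTAS is differential, so we recover the main theorem of [11]. Without one, we show that the two kinds of FPTAS differ unless NP = RP.

### 1.1. Summary of results and techniques

Theorem 4.3 proves the equivalence for every problem that has a *spoiler*: an algorithm that finds a solution worse than the optimum by an inverse-polynomial fraction of $\mathrm{OPT}-\mathrm{WORST}$. Returning the null outcome is a spoiler. For fixed-size problems, a differential FPTAS supplies its own.

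Necessity has a short proof and needs no spoiler. Sufficiency is a black-box reduction with three parts.

1. Before reading the bids, we compute a *frame*. This is a short list of pairs of solutions that reveals $\mathrm{OPT}-\mathrm{WORST}$, up to a polynomial factor, for all objectives at once.
2. Biased coin flips between the members of these pairs induce a random perturbation of the objective at that scale. We solve the perturbed instance exactly with $O(d)$ expected approximate optimizations, where $d$ is the dimension.
3. A randomized scheme sometimes errs, and even rare errors can destroy truthfulness. We cancel their effect exactly.

The reduction gives truthful FPTASs for several knapsack and routing problems with no null outcome (section 4.4).

Section 5 constructs a fixed-size problem with an FPTAS but, unless NP = RP, no truthful FPTAS. Its feasible sets are exponentially close to a hyperplane, and the solutions off the hyperplane encode satisfying assignments of a formula. An FPTAS can ignore these solutions whenever they are hard to find, but a truthful mechanism cannot. On formulas promised to have at most one satisfying assignment, we amplify the gap to $\ell^{1-\eta}$ for solutions of size $\ell$. The exponent 1 is optimal, and adding the null outcome restores a truthful FPTAS.

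### 1.2. Comparison to previous work

The idea of perturbing the objective by replacing solutions with lotteries comes from [11], which builds on Dobzinski and Dughmi [9]. For single-parameter players, Briest, Krysta, and Vöcking [5] give a deterministic reduction. Our negative results use a player who may value every coordinate, as the model of [11] allows.

Mandatory allocation is known to hurt in other models. In two-player multi-unit auctions that must allocate every item, efficient truthful-in-expectation mechanisms cannot beat ratio 2 in the oracle model [9]. Dobzinski and Vondrák [10] prove a computational version for maximal-in-distributional-range mechanisms. They also separate "exactly $k$" from "at most $k$" public projects with coverage valuations. The first of these problems has exponential dimension, and the second is non-linear and has no approximation scheme. Dobzinski [8] separates an FPTAS from deterministic truthful mechanisms. The lower bounds in [3, 6, 14] concern black-box transformations of a single algorithm rather than of an FPTAS.

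We know of no earlier characterization of truthful FPTASs for problems without a null outcome. Nor do we know of an earlier linear maximization problem of polynomial dimension that has an FPTAS but no truthful-in-expectation FPTAS.

Several ingredients are borrowed. Differential approximation is classical [7, 16]. Scaling up a report to make payments negligible is used by Dughmi and Vondrák [12]. Our count of near-optimal solutions is related to the winner-gap bounds of [4, 19]. Correcting a sampler by a rarely executed exhaustive computation appears in [15]. Exponentially flat 0/1 polytopes are known from [1], and hiding a unique satisfying assignment in a list-decodable code follows [10].

## 2. Preliminaries

### 2.1. Binary maximization problems

An instance consists of a description of a non-empty set $\mathcal S\subseteq\{0,1\}^d$ and an objective $v\in\mathbb Q^d_+$. The goal is to maximize $v\cdot x$ over $\mathcal S$. Throughout, $d$ is polynomial in the description length, and membership in $\mathcal S$ is decidable in polynomial time. A quantity is *polynomially bounded* if it is at most a fixed polynomial in this description length and $1/\epsilon$, independently of $v$.

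A problem is *balanced* if we can efficiently compute a strictly positive vector $a$ such that $a\cdot x$ is constant on $\mathcal S$. It is *fixed-size* if $a=\mathbf 1$ works. Every binary problem becomes fixed-size under the encoding $x\mapsto(x,\mathbf 1-x)$, which lets players value either setting of each variable.

Algorithms may flip fair coins and must always return feasible solutions. As in [11], running times and approximation guarantees hold in expectation. An algorithm has *ratio* $\rho$ if its expected value is at least $\mathrm{OPT}/\rho$.

### 2.2. Mechanism design basics

Each player $i$ has an arbitrary private vector $u_i\in\mathbb Q_+^d$, and $v=\sum_i u_i$. We call a mechanism *truthful* if it is truthful in expectation: whatever the others report, reporting $u_i$ maximizes the expectation of $u_i\cdot x$ minus player $i$'s payment.

An allocation rule is *maximal in distributional range* (MIDR) if it samples from a welfare-maximizing member of a set of lotteries that does not depend on the reports. A report-independent mixture of MIDR rules is MIDR [11, Lemma 2.3]. Every MIDR rule has truthful payments, computable with polynomial overhead, that are non-negative and individually rational in expectation [11, Proposition 2.2].

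### 2.3. Differential approximation basics

The *width* of $\mathcal S$ in direction $v\in\mathbb R^d$ is
$$W(v)=\max_{x\in\mathcal S}v\cdot x-\min_{x\in\mathcal S}v\cdot x .$$
It is a seminorm, and $W(v)\le\|v\|_1$. Given $v\ge0$ and $\epsilon\in(0,1)$, a *differential FPTAS* runs in time polynomial in the input length and $1/\epsilon$ and returns $x$ with
$$\mathbf E[v\cdot x]\ge \mathrm{OPT}(v)-\epsilon W(v).$$
Since $W(v)\le \mathrm{OPT}(v)$ for $v\ge0$, it is also an FPTAS.

A *spoiler* is a polynomial-time algorithm that, given $v\ge0$, returns $y\in\mathcal S$ with
$$\mathbf E[v\cdot y]\le \mathrm{OPT}(v)-W(v)/\alpha,$$
where $\alpha$ is a known, polynomially bounded positive integer.

### 2.4. Three tools

PROPOSITION 2.1 (barycentric spanners [2]). *Given a full-dimensional polytope $K\subseteq\mathbb R^d$ by rational inequalities, one can find in polynomial time points $b_1,\dots,b_d\in K$ such that every point of $K$ is a linear combination of them with coefficients in $[-2,2]$.*

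A set $\mathcal N\subseteq\{0,1\}^d$ *shatters* $J\subseteq[d]$ if its restriction to $J$ is all of $\{0,1\}^J$.

PROPOSITION 2.2 (Pajor [17]). *Every $\mathcal N\subseteq\{0,1\}^d$ shatters at least $|\mathcal N|$ sets.*

PROPOSITION 2.3 (Frank and Tardos [13]). *Given $c\in\mathbb Q^d$ and a positive integer $L$, one can find in polynomial time a vector $\bar c\in\mathbb Z^d$, of bit length polynomial in $d$ and $\log L$, such that $\bar c\cdot b$ and $c\cdot b$ have the same sign for all $b\in\mathbb Z^d$ with $\|b\|_1\le L$.*

## 3. Perturbing without a null outcome

Any two lotteries over $\mathcal S$ differ in value by at most $W(v)$. A perturbation induced by lotteries can therefore be far smaller than the entries of $v$. This section shows how to perturb at the scale $W(v)$ and then optimize exactly.

### 3.1. Oracles

For now we assume that some $y_0\in\mathcal S$ is known and that a deterministic oracle answers two kinds of queries about objectives $c\ge0$. Its answers always lie in $\mathcal S$. The oracle is *correct* if

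- every *high query* returns $x$ with $c\cdot x\ge \mathrm{OPT}(c)-W(c)/M$, and
- every *low query* returns $y$ with $c\cdot y\le \mathrm{OPT}(c)-W(c)/(2\alpha)$.

Here $M\ge4\alpha$ is a polynomially bounded integer, fixed in (3) below.

### 3.2. Frames

Let $\kappa=32\alpha d^2$. Given pairs $(y_k^+,y_k^-)$ of feasible solutions for $k=1,\dots,r$, write
$$z_k=y_k^+-y_k^-,\qquad \sigma(v)=\sum_{k=1}^r|v\cdot z_k|.$$
The pairs form a *frame* if $W(v)\le\kappa\,\sigma(v)$ for every $v\ge0$.

LEMMA 3.1. *There is a deterministic polynomial-time oracle algorithm that outputs between $1$ and $r_0$ pairs, where $r_0$ is polynomially bounded and independent of $M$. If the oracle is correct, the pairs form a frame.*

*Proof.* Start with the pair $(y_0,y_0)$ and put $R=2\kappa\, d!$. For the current list, define
$$K=\{v\ge0:\ |v\cdot z_k|\le1\text{ for all }k\},\qquad K_R=K\cap[0,R]^d .$$
Apply Proposition 2.1 to $K_R$. For each resulting point $b$, make a high query and a low query, and let $z$ be the difference of the two answers. If $b\cdot z>4d$ for some $b$, add that pair and repeat. Otherwise stop.

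We first bound the number of rounds. Suppose that $z$ is added because of $b$. Let $A(t)$ be the density at $t$ of the image of Lebesgue measure on $K_R$ under $v\mapsto v\cdot z$. For $|t|\le1$, the cone with apex $b$ over the section $\{v\in K_R: v\cdot z=t\}$ lies in $K_R$. It has volume $A(t)(b\cdot z-t)/d$, so
$$A(t)\le \frac{d}{4d-1}\operatorname{vol}(K_R)\le\frac13\operatorname{vol}(K_R).$$
Integrating over $[-1,1]$ shows that each added pair multiplies the volume by at most $2/3$. Since $K_R$ always contains $[0,1/d]^d$, we may take $r_0=1+\lceil d\log_{3/2}(dR)\rceil$.

Now suppose that the oracle is correct. Each pair of answers satisfies $b\cdot z\ge W(b)/(4\alpha)$. At termination, therefore, $W(b_i)\le16\alpha d$ for all $i$, and hence $W\le\kappa$ on $K_R$.

It remains to remove the box. The polyhedron $K$ is pointed, and its defining inequalities have coefficients in $\{0,\pm1\}$. By Cramer's rule, its vertices have entries at most $d!$, and its recession cone is generated by non-negative integer vectors with entries at most $d!$. The vertices lie in $K_R$. For each such generator $g$ we have $2\kappa g\in K_R$, so $W(g)\le1/2$. As $W(g)$ is an integer, it is zero. Thus $W\le\kappa$ on all of $K$. Finally, if $v\ge0$ and $t>\sigma(v)$, then $v/t\in K$ and so $W(v)\le\kappa t$. ∎

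### 3.3. The tilted pair scheme

Draw $\delta_1,\dots,\delta_d$ independently and uniformly from
$$\Big\{\tfrac{d+1}{2d^2},\tfrac{d+2}{2d^2},\dots,\tfrac{2d}{2d^2}\Big\}.$$
Then $0\le\delta\cdot x\le1$ for every $x\in\mathcal S$. For $x\in\mathcal S$ and $\zeta\in\{\pm1\}^r$, define the lottery $D_{x,\zeta}$ as follows.

1. With probability $1-\epsilon$, output $x$.
2. Otherwise choose $k\in[r]$ uniformly. Output $y_k^+$ with probability $(1+\zeta_k\,\delta\cdot x)/2$, and $y_k^-$ with the remaining probability.

Its expected welfare is
$$(1-\epsilon)\,v\cdot x+\frac{\epsilon}{2r}\sum_k v\cdot(y_k^++y_k^-)+\frac{\epsilon}{2r}(\delta\cdot x)\sum_k\zeta_k\,(v\cdot z_k). \tag{1}$$
The middle term does not depend on $(x,\zeta)$. For every $x$, it is optimal to let $\zeta_k$ be the sign of $v\cdot z_k$ (taking $+1$ at zero). Maximizing (1) therefore amounts to maximizing $\hat v\cdot x$, where
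$$\hat v=(1-\epsilon)v+\frac{\epsilon\,\sigma(v)}{2r}\,\delta. \tag{2}$$
Unlike the perturbations in [11], this one is not linear in $v$. Including the signs in the range keeps the terms $v\cdot z_k$ from canceling, and keeps $\hat v$ non-negative.

### 3.4. Solving the perturbed instance

LEMMA 3.2. *Let the coordinates of $c$ be independent, each uniform on $d$ values that are at least $\tau$ apart. Let $0\le\Gamma<\tau/2$ and $\mathcal N=\{x\in\mathcal S: c\cdot x\ge \mathrm{OPT}(c)-\Gamma\}$. Then $\mathbf E|\mathcal N|<e$.*

*Proof.* Fix $J\subseteq[d]$ and condition on the coordinates of $c$ outside $J$. If $\mathcal S$ does not shatter $J$, neither does $\mathcal N$. Otherwise, for $a\in\{0,1\}^J$, let $F(a)$ be the maximum of $\sum_{j\notin J}c_jx_j$ over the $x\in\mathcal S$ that restrict to $a$. These numbers are fixed by the conditioning.

If $\mathcal N$ shatters $J$, then $F(0)$ and the numbers $F(e_j)+c_j$ for $j\in J$ all lie in $[\mathrm{OPT}(c)-\Gamma,\mathrm{OPT}(c)]$. Each such $c_j$ is then within $\Gamma$ of $F(0)-F(e_j)$, which leaves it at most one possible value. So $\mathcal N$ shatters $J$ with probability at most $d^{-|J|}$. Proposition 2.2 gives $\mathbf E|\mathcal N|\le\sum_Jd^{-|J|}=(1+1/d)^d<e$. ∎

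We now set
$$M=\lceil 20r_0d^2(\kappa+1)/\epsilon\rceil. \tag{3}$$

LEMMA 3.3. *Given a frame and a correct oracle, one can maximize $\hat v\cdot x$ exactly, using $O(d)$ queries and polynomial time in expectation over $\delta$. With any pairs and any oracle, the same procedure returns a feasible solution after at most $2^{d+1}$ queries.*

*Proof.* Write $\sigma=\sigma(v)$. If $\sigma=0$, then $W(v)=0$ and we return $y_0$. Otherwise, each $\hat v_j$ is uniform on $d$ values with spacing $\tau=\epsilon\sigma/(4rd^2)$, all of them larger than $\tau$. Put $\gamma=\tau/5$.

For a prefix $a\in\{0,1\}^j$ with $0\le j\le d$, obtain $c^a$ from $\hat v$ by adding $2\gamma$ where $a$ is 1 and subtracting $2\gamma$ where $a$ is 0. Then $c^a\ge0$. If $x$ disagrees with $a$ in $\Delta(a,x)$ places, then
$$c^a\cdot x=\hat v\cdot x+2\gamma\|a\|_1-2\gamma\Delta(a,x). \tag{4}$$
Also $W(c^a)\le W(v)+\sigma/2+2\gamma d\le(\kappa+1)\sigma$. By (3), the answer $x^a$ to the high query $c^a$ is within $\gamma$ of optimal for $c^a$.

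Call $a$ *live* if $x^a$ extends $a$ and $\hat v\cdot x^a\ge\hat v\cdot x^{\emptyset}-\gamma$. Starting from the empty prefix, query both children of every live prefix that is reached. Return the answer with the largest $\hat v$-value. This takes at most $2^{d+1}$ queries.

Let $x^*$ maximize $\hat v$, and let $a$ be a prefix of $x^*$. By (4),
$$\hat v\cdot x^a-2\gamma\Delta(a,x^a)\ge \mathrm{OPT}(\hat v)-\gamma .$$
This forces $\Delta(a,x^a)=0$ and shows that $a$ is live. Hence the search finds $x^*$.

Conversely, every live prefix extends to a solution within $2\gamma$ of $\mathrm{OPT}(\hat v)$. If $\mathcal N$ is the set of these solutions, the search makes at most $1+2d|\mathcal N|$ queries. Since $2\gamma<\tau/2$, Lemma 3.2 completes the proof. ∎

**Algorithm 1.** The tilted pair allocation rule.

1. Compute pairs as in Lemma 3.1, and draw $\delta$.
2. Read $v$, and compute $x$ maximizing (2) as in Lemma 3.3.
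3. Let $\zeta_k$ be the sign of $v\cdot z_k$, and return a sample from $D_{x,\zeta}$.

THEOREM 3.4. *With any fixed correct oracle, Algorithm 1 is MIDR, runs in expected polynomial time, and has expected welfare at least $\mathrm{OPT}(v)-\epsilon W(v)$.*

*Proof.* For each $\delta$, the rule maximizes welfare over $\{D_{x,\zeta}\}$, a set that does not depend on $v$. So it is a mixture of MIDR rules. Each of these ranges contains a lottery that puts probability at least $1-\epsilon$ on an optimal solution, which gives the welfare bound. The running time follows from Lemmas 3.1 and 3.3. ∎

## 4. The main result

### 4.1. Truthful schemes are differential

Fix a truthful mechanism and a feasible set. Let $X(v)$ be the expected outcome when one player reports $v$ and all others report zero.

LEMMA 4.1. *For all $v\ge0$, $x\in\{0,1\}^d$, and rational $B>0$,*
$$v\cdot X(Bv)\ge v\cdot X(x)-\|x\|_1/B. \tag{5}$$
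*Consequently, every binary maximization problem with a truthful FPTAS has a differential FPTAS.*

*Proof.* Adding the incentive constraints between the types $Bv$ and $x$ cancels the payments and gives
$$Bv\cdot(X(Bv)-X(x))\ge x\cdot(X(Bv)-X(x))\ge-\|x\|_1 .$$

For the consequence, take the mechanism with parameter $\epsilon/(2d)$. Scale $v$ to be integral. If $W(v)=0$, every output is optimal, so assume $W(v)\ge1$. Since $v\ge0$, some optimal solution $x^*$ is inclusion-maximal in $\mathcal S$.

Under the objective $x^*$, every other solution is worth at most $\|x^*\|_1-1$, and the mechanism's expected loss is at most $\epsilon/2$. So on the report $x^*$ it outputs $x^*$ with probability at least $1-\epsilon/2$. It follows that $v\cdot X(x^*)\ge \mathrm{OPT}(v)-\epsilon W(v)/2$.

By (5) with $B=2d/\epsilon$, running the mechanism on $Bv$ yields expected $v$-value at least $\mathrm{OPT}(v)-\epsilon W(v)$. This run does not require knowing $x^*$. ∎

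### 4.2. Canceling the errors of a randomized oracle

Lemma 4.1 produces a randomized scheme, so the converse must accept one.

LEMMA 4.2. *A binary maximization problem with a differential FPTAS and a spoiler, both possibly randomized, has an MIDR differential FPTAS.*

*Proof.* Obtain $y_0$ by running the scheme on the zero objective, and condition on the result.

*A finite set of queries.* Before each query, replace $c$ by the vector $\bar c$ of Proposition 2.3, with $L=(M+1)d$. This preserves non-negativity and the ordering of $\mathcal S$. It also preserves correctness of answers. Indeed, if $x^+$ and $x^-$ are best and worst solutions, then a high answer $x$ is correct exactly when
$$c\cdot\big[(x^+-x^-)-M(x^+-x)\big]\ge0.$$
A low answer is correct exactly when the reverse inequality holds with $2\alpha$ in place of $M$. Thus all queries come from a set $Q$ of strings of polynomially bounded length, and $Q$ does not depend on $v$.

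*A random table of answers.* By Markov's inequality, a run of the scheme with parameter $1/(4M)$ answers a high query correctly with probability at least $3/4$. A run of the spoiler answers a low query correctly with probability at least $1/(2\alpha)$, because its shortfall from OPT lies in $[0,W]$ and has mean at least $W/\alpha$. Stop each run after $4\alpha$ times its expected time bound, and return $y_0$ if it has not finished. Each stopped run is correct with probability at least $1/(4\alpha)$.

For each query in $Q$, independently take the highest (respectively lowest) of $4\alpha N$ stopped runs, breaking ties lexicographically. This defines a random oracle $\omega:Q\to\mathcal S$ whose entries can be generated on demand. It is incorrect with probability $f\le|Q|2^{-N}$, and $f$ does not depend on $v$.

By exhaustive search we can list $\mathcal S$ and compute the exact distribution of one stopped run on every query. Taking powers of cumulative probabilities gives the distribution of every entry of $\omega$. We can then compute $f$ and, if $f>0$, sample $\omega$ entry by entry conditioned on being incorrect. All this takes expected time $2^p\,\mathrm{poly}(N)$ for a polynomially bounded integer $p$ that is independent of $N$.

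Enlarge $p$ so that $2^p\ge\max\{|Q|,2^d,1/\epsilon\}$. Set $N=3p$ and $\beta=2^{-p}$. Then $|\mathcal S|f\le\beta$, so
$$\lambda=(1-\beta)(|\mathcal S|-1)f/\beta$$
lies in $[0,1]$.

*The rule.* With probability $1-\beta$, run Algorithm 1 with the oracle $\omega$. With probability $\beta$, perform the exhaustive computation, and then proceed as follows.

- With probability $\lambda$, sample an incorrect $\omega$ and run Algorithm 1 with it to obtain $y$. Output a uniform element of $\mathcal S\setminus\{y\}$.
- Otherwise output a uniform element of $\mathcal S$.

Let $G_v$ and $H_v$ be the output distributions of Algorithm 1 conditioned on a correct and on an incorrect oracle. Let $U$ be uniform on $\mathcal S$. The three branches contribute, respectively,
$$(1-\beta)\big[(1-f)G_v+fH_v\big],\qquad (1-\beta)f\,\big[|\mathcal S|U-H_v\big],\qquad \beta(1-\lambda)U .$$
The terms in $H_v$ cancel. The output distribution is exactly $\mu G_v+(1-\mu)U$, where $\mu=(1-\beta)(1-f)\ge1-2\epsilon$ does not depend on $v$.

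By Theorem 3.4, this is a mixture of MIDR rules with expected welfare at least $\mathrm{OPT}(v)-3\epsilon W(v)$. The exhaustive branch and the runs with an incorrect oracle have total probability at most $2\beta$, and they cost at most $2^p$ times a polynomial. So the expected running time is polynomial. Rescaling $\epsilon$ finishes the proof. ∎

### 4.3. The characterization

THEOREM 4.3 (main result). *Let $\Pi$ be a binary welfare-maximization problem as in section 2. Suppose that $\Pi$ is balanced, or that all its feasible sets contain $\mathbf 0$, or that it has a spoiler. The following are equivalent:*

(a) *$\Pi$ has a truthful-in-expectation FPTAS;*

(b) *$\Pi$ has a possibly randomized differential FPTAS;*

(c) *$\Pi$ has an MIDR differential FPTAS.*

*Proof.* Lemma 4.1 shows that (a) implies (b). The payments of section 2.2 show that (c) implies (a).

To derive (c) from (b) by Lemma 4.2, we need a spoiler. If $\mathbf 0\in\mathcal S$, return $\mathbf 0$. If $\Pi$ is balanced by $a$, run the differential FPTAS with parameter $1/2$ on $ta-v$, where $t$ is large enough to make this vector non-negative. On $\mathcal S$ this objective differs from $-v$ by a constant, so we obtain a spoiler with $\alpha=2$. ∎

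### 4.4. Examples

An ordinary FPTAS suffices when the feasible set is not too flat. Let $\mathcal L$ be the linear span of $\mathcal S-\mathcal S$. Call $\mathcal S$ *$\theta$-thick* if $W(c)\ge\theta\|c\|_2$ for all $c\in\mathcal L$.

COROLLARY 4.4. *If a fixed-size problem has an FPTAS and its feasible sets are $\theta$-thick for an inverse polynomial $\theta$, then it has a truthful FPTAS.*

*Proof.* Running the FPTAS on $c+\|c\|_\infty\mathbf 1$ maximizes any signed objective $c$ to within any inverse-polynomial multiple of $\|c\|_2$.

We first find $\mathcal L$. Suppose that the differences of solutions found so far span $\mathcal L'\subsetneq\mathcal L$. Let $c_j$ be the projection of $e_j$ onto $\mathcal L'^\perp$. A unit vector $b\in\mathcal L\cap\mathcal L'^\perp$ has $|b\cdot c_j|=|b_j|\ge d^{-1/2}$ for some $j$, and for this $j$ we get $W(c_j)\ge\theta d^{-1/2}$. Maximizing and minimizing every $c_j$ to within $\theta/(3d)$ therefore produces a difference outside $\mathcal L'$. We repeat until no new difference appears.

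Now project $v$ onto $\mathcal L$. This shifts all solution values by the same constant and leaves a vector of norm at most $W(v)/\theta$. We can maximize that vector to within $\epsilon W(v)$. If the FPTAS is randomized, repetition makes the total failure probability at most $\epsilon$, which costs a further $\epsilon W(v)$. So the problem has a differential FPTAS, and Theorem 4.3 applies. ∎

*Budgeted matroid bases.* Let $\mathcal S$ consist of the bases of a matroid whose public cost is within a budget. After breaking cost ties consistently, every basis but the cheapest has an improving exchange. So $\mathcal S$ is connected by exchanges, and $\mathcal L$ is spanned by the vectors $e_i-e_j$ that lie in $\mathcal S-\mathcal S$.

View these pairs $\{i,j\}$ as the edges of a graph. A unit vector in $\mathcal L$ sums to zero on each component and has an entry of magnitude at least $d^{-1/2}$. It must therefore change by at least $d^{-3/2}$ across some edge. Thus $\mathcal S$ is $d^{-3/2}$-thick, and any FPTAS for a class of budgeted matroid bases yields a truthful one.

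*Knapsack public projects with quotas.* Suppose that exactly $\ell$ projects, or a prescribed number from each district, must be built within a budget. These constraints define a partition matroid, and the usual dynamic program over counts and rounded values is an FPTAS. Hence there is a truthful FPTAS.

*Routing with a deadline.* Let $\mathcal S$ be the set of $s$–$t$ paths of bounded total latency in a directed acyclic graph. The problem is balanced: weight each edge by the difference of its endpoints' positions in a topological order. Delete the edges that lie on no feasible path, and let $b_i$ be the value of a fixed fastest path from vertex $i$ to $t$.

For an edge $e=(i,j)$, put $v'_e=v_e+b_j-b_i$. This is the difference in value between a fastest path through $e$ and a fastest path through $i$ with the same initial part. Both are feasible, so $|v'_e|\le W(v)$. Moreover, $v'$ and $v$ differ by a constant on $\mathcal S$. Rounding $v'$ to the nearest multiples of $\epsilon\|v'\|_\infty/d$ and applying dynamic programming gives a differential FPTAS. (If $v'=0$, any feasible path is optimal.) Theorem 4.3 then gives a truthful FPTAS.

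## 5. An FPTAS is not enough

### 5.1. A flat feasible set

Fix $k\ge2$. Take blocks $0,1,\dots,k$, each with $2k+1$ coordinates. Let $Z$ consist of the binary vectors that, for some $i<k$, have $k+2$ ones in block $i$, have $k-1$ ones in block $i+1$, and have $k$ ones in every other block.

For $s\in\{0,1\}^k$, let $z(s)$ equal $(s,\mathbf 1-s,1)$ on block 0 and $(s,\mathbf 1-s,0)$ on every other block. These vectors and the members of $Z$ all have $k(k+1)+1$ ones.

Let $w$ equal $2^i$ on block $i$, and put $C=k(2^{k+1}-1)$. Then
$$w\cdot z=C\ \ \text{for all } z\in Z,\qquad w\cdot z(s)=C+1\ \ \text{for all } s. \tag{6}$$
The next lemma says that $z(s)$ can be noticeably better than all of $Z$ only when the objective gives $s$ away.

LEMMA 5.1. *Given $v\ge0$, one can compute in polynomial time a best member of $Z$, of value $h$, and a list $\Lambda\subseteq\{0,1\}^k$ such that $v\cdot z(s)\le(1+2^{1-k})h$ for all $s\notin\Lambda$.*

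*Proof.* A best member of $Z$ is found by sorting each block and trying every $i$.

Let $T_i$ be a set of $k$ most valuable coordinates in block $i$, and let $\theta_i$ be the least value in $T_i$. Every subset $A$ of the block has value
$$v(A)=v(T_i)+\theta_i(|A|-k)-\sum_{j\in A\triangle T_i}|v_j-\theta_i|.$$
Call the last sum the *penalty* of $A$. The best sets of sizes $k$ and $k-1$ have penalty zero. Let $\pi_i$ be the penalty of the best set of size $k+2$. It is the sum of the two smallest values of $|v_j-\theta_i|$ outside $T_i$. Hence every set with at least two elements outside $T_i$ has penalty at least $\pi_i$.

Let $\Lambda$ contain each $s$ for which, in some block $i$, the vector $z(s)$ has at most one 1 outside $T_i$. Each block has $O(k^2)$ such patterns of size at least $k$, and each pattern determines at most one $s$. So $\Lambda$ can be listed efficiently.

Put $V=\sum_i(v(T_i)-\pi_i)$. For $s\notin\Lambda$ we have $v\cdot z(s)\le V+\theta_0$. On the other hand,
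$$h-V\ge2\theta_i-\theta_{i+1}\qquad(0\le i<k).$$
Multiply the $i$th inequality by $2^{-i-1}$ and add. The right side telescopes, giving
$$(1-2^{-k})(h-V)\ge\theta_0-2^{-k}\theta_k .$$
Thus $V+\theta_0\le h+2^{1-k}\theta_k$. Finally, $\theta_k\le h$, because every coordinate is used by some member of $Z$. ∎

THEOREM 5.2. *There is a fixed-size binary welfare-maximization problem that has a deterministic FPTAS but, unless NP = RP, no truthful-in-expectation FPTAS, even for one player.*

*Proof.* A Boolean formula $\varphi$ on $k\ge2$ variables describes the feasible set
$$\mathcal S=Z\cup\{z(s): s\text{ satisfies }\varphi\}.$$
If $\epsilon\ge2^{1-k}$, return the best among the members of $Z$ and the feasible vectors $z(s)$ with $s\in\Lambda$. Otherwise $2^k<2/\epsilon$, and we can optimize exactly by trying every $s$. By Lemma 5.1, this is an FPTAS.

A truthful FPTAS would give a differential FPTAS, by Lemma 4.1. Run the latter on $w$ with $\epsilon=1/2$. If $\varphi$ is satisfiable, (6) shows that it outputs a satisfying assignment with probability at least $1/2$. Hence NP = RP. ∎

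Large numbers such as the entries of $w$ cannot be avoided. On polynomially bounded integer utilities, an FPTAS optimizes exactly and the Vickrey–Clarke–Groves mechanism applies.

### 5.2. A nearly maximal gap

To amplify the separation we use Parvaresh–Vardy codes [18]. Fix a constant $m\ge1$, a prime $q$, and an irreducible polynomial $E\in\mathbb F_q[Y]$ of degree $k$. Put
$$a=\lfloor q^{1/(m+1)}\rfloor+1,\qquad t=mka .$$
For $s\in\{0,1\}^k$, let $f_s=\sum_js_jY^{j-1}$ and $f_{s,i}=f_s^{a^i}\bmod E$. The *codeword* of $s$ is the function $p_s:\mathbb F_q\to\mathbb F_q^m$ given by $p_s(y)=(f_{s,0}(y),\dots,f_{s,m-1}(y))$. We include the decoding argument of [18] for these parameters.

LEMMA 5.3 (see [18]). *Given $p:\mathbb F_q\to\mathbb F_q^m$, one can list, deterministically and in time polynomial in $q$ and $k$, all $s$ such that $p_s$ agrees with $p$ in more than $t$ places.*

*Proof.* Since $a^{m+1}>q$, linear algebra yields a non-zero polynomial $P(Y,Y_0,\dots,Y_{m-1})$, of degree less than $a$ in each variable, that vanishes on the graph of $p$. For each $s$ to be listed, $P(Y,f_{s,0},\dots,f_{s,m-1})$ has degree at most $t$ and more than $t$ roots. It is therefore the zero polynomial. This remains true after we divide $P$ by the largest power of $E$ that divides it.

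Now $P(Y,X,X^a,\dots,X^{a^{m-1}})$ is a non-zero polynomial in $X$ over the field $\mathbb F_q[Y]/(E)$, because distinct monomials in $Y_0,\dots,Y_{m-1}$ give distinct powers of $X$. It has degree less than $a^m$, and $f_s$ is one of its roots. Berlekamp's algorithm finds all the roots within the stated time. ∎

THEOREM 5.4. *For every $\eta>0$ there is a fixed-size binary welfare-maximization problem, with feasible sets described by formulas promised to have at most one satisfying assignment, for which the following hold. Here $\ell$ denotes the size of a solution.*

(a) *The problem has a deterministic FPTAS.*

(b) *Unless NP = RP, no truthful-in-expectation mechanism with expected polynomial running time has ratio $\ell^{1-\eta}$, even for one player.*

(c) *Some deterministic polynomial-time truthful mechanism has ratio $\ell$.*

(d) *If $\mathbf 0$ is added to every feasible set, there is a truthful-in-expectation FPTAS.*

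*Proof.* Choose integers $m\ge1$ and $b\ge3$ with $1/(m+1)+1/b<\eta$. An instance specifies a formula $\varphi$ on $k\ge2$ variables and a polynomial $E$ as above, where $q$ is the least prime that is at least $k^b$.

A solution is a pair $(z,p)$. Here $z$ is a vector on the blocks of section 5.1, and $p:\mathbb F_q\to\mathbb F_q^m$ is encoded by the indicator vector of its graph. There are two kinds of feasible solution.

- An *ordinary* solution has $z\in Z$. If $\varphi$ has a satisfying assignment $s$, we also require that $p$ agree with $p_s$ in at most $t$ places.
- The *special* solution is $(z(s),p_s)$, if a satisfying assignment $s$ exists.

The dimension is polynomial in $k$, and feasibility can be tested using Lemma 5.3. Every solution has size $\ell=q+k(k+1)+1\le2q$.

(a) Let $\hat z$ be a best member of $Z$ for the first part of the objective. Let $\hat p$ be a best function for the second part, ignoring the agreement constraint. Test $\varphi$ on the list $\Lambda$ and on the list that Lemma 5.3 gives for $\hat p$. If $\epsilon<2^{1-k}$, test it on every assignment as well.

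If we find a satisfying assignment $s$, it is the only one, and we can optimize exactly. To obtain the best ordinary function, start from the best symbol other than $p_s(y)$ at each place $y$. Then switch to $p_s(y)$ in the at most $t$ places with the largest positive gains. Pair this function with $\hat z$ and compare with the special solution.

If we find none, then $(\hat z,\hat p)$ is feasible and is the best ordinary solution. Either the special solution does not exist, or $\epsilon\ge2^{1-k}$ and $s\notin\Lambda$. In the latter case, Lemma 5.1 shows that the special solution is better by a factor of at most $1+\epsilon$.

(b) We have
$$\frac{q}{2t}\ge\frac{q^{1-1/(m+1)-1/b}}{4m}\ge\ell^{1-\eta}$$
for all sufficiently large $k$. So it suffices to rule out a mechanism with ratio $q/(2t)$.

Suppose that $s$ satisfies $\varphi$, and consider the report $x=(\mathbf 0,p_s)$. The special solution is worth $q$, and each ordinary solution is worth at most $t$. The mechanism's expected welfare is at least $2t$, so it outputs the special solution with probability at least $t/q$.

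Let $v=(w,\mathbf 0)$. By (6), the expected $v$-value of any lottery is $C$ plus the probability it gives to the special solution. Apply (5) with $B=2q^2$. On the report $Bv$, the mechanism must output the special solution with probability at least
$$\frac tq-\frac1{2q}\ge\frac1{2q}.$$

The report $Bv$ can be written down without knowing $s$. Stopping the mechanism after $4q$ times its expected time bound leaves a success probability of at least $1/(4q)$. By repeating the run and checking the outputs, we find the satisfying assignment of a uniquely satisfiable formula in randomized polynomial time. Valiant and Vazirani [20] showed that this implies NP = RP.

(c) Run the FPTAS on each objective $e_j$. This finds a solution using coordinate $j$ whenever one exists. The best of these $d$ solutions is worth at least the largest usable $v_j$, which is at least $\mathrm{OPT}(v)/\ell$. The list does not depend on $v$, so choosing its best member is truthful with Vickrey–Clarke–Groves payments.

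(d) Once $\mathbf 0$ is feasible, the FPTAS of part (a) is differential. Theorem 4.3 applies, as does [11, section 5.2]. ∎

The same construction also gives a gap that is explicit in the dimension. Taking $m=1$ and $b$ large gives $d=O(q^2)$, and the argument for (b) then rules out ratio $d^{1/4-\eta}$.

## REFERENCES

[1] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997), pp. 133–160.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[3] K. Banihashem, M. T. Hajiaghayi, and B. Lucier, *Query lower bounds for black-box dominant-strategy truthful reductions*, arXiv:2612.35189, 2026.

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

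[5] P. Briest, P. Krysta, and B. Vöcking, *Approximation techniques for utilitarian mechanism design*, SIAM J. Comput., 40 (2011), pp. 1587–1622.

[6] S. Chawla, N. Immorlica, and B. Lucier, *On the impossibility of black-box transformations in mechanism design*, arXiv:1109.2067, 2011.

[7] M. Demange and V. Th. Paschos, *On an approximation measure founded on the links between optimization and polynomial approximation theory*, Theoret. Comput. Sci., 158 (1996), pp. 117–141.

[8] S. Dobzinski, *A note on the power of truthful approximation mechanisms*, arXiv:0907.5219, 2009.

[9] S. Dobzinski and S. Dughmi, *On the power of randomization in algorithmic mechanism design*, in Proceedings of FOCS, 2009, pp. 505–514.

[10] S. Dobzinski and J. Vondrák, *The computational complexity of truthfulness in combinatorial auctions*, in Proceedings of EC, 2012; arXiv:1202.2789.

[11] S. Dughmi and T. Roughgarden, *Black-box randomized reductions in algorithmic mechanism design*, SIAM J. Comput., 43 (2014), pp. 312–336.

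[12] S. Dughmi and J. Vondrák, *Limitations of randomized mechanisms for combinatorial auctions*, in Proceedings of FOCS, 2011, pp. 502–511.

[13] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), pp. 49–65.

[14] E. Gergatsouli, B. Lucier, and C. Tzamos, *The complexity of black-box mechanism design with priors*, in Proceedings of EC, 2019; arXiv:1906.10794.

[15] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, *Perfect sampling from rapidly mixing Markov chains*, arXiv:2410.00882, 2024.

[16] R. Hassin and S. Khuller, *z-Approximations*, J. Algorithms, 41 (2001), pp. 429–442.

[17] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[18] F. Parvaresh and A. Vardy, *Correcting errors beyond the Guruswami–Sudan radius in polynomial time*, in Proceedings of FOCS, 2005, pp. 285–294.

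[19] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, in Proceedings of FOCS, 2009, pp. 681–690.

[20] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.
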